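\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title[Exponential Broadcast Rates and Undecidable Savings]{Relative Event-Triggered Communications in Distributed Constrained Optimization: Exponential Broadcast Rates and Undecidable Savings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper studies the traffic generated when the primal-dual dynamics of an equality-constrained problem is implemented with the decentralized relative triggering rule, with no timer or dead zone. For $N$ agents with small thresholds of size $\gamma$, the worst-case long-run broadcast rate is shown to be $2^{\Theta(N)}/\gamma$. The lower bound holds on an open set of well-conditioned quadratic problems and initial states, on which periodic communication obtains the same convergence guarantee at rate $N/\gamma$. It is also shown that the savings of the rule cannot be predicted. For each $\delta\in(0,1)$ there is a fixed well-conditioned problem for which it is undecidable, given an exact rational initial state, whether the rate is at most $\delta$ times or at least $1/\delta$ times the periodic rate. Both constructions start with nonzero broadcast errors, and both have counterparts for average consensus on weight-balanced digraphs.
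\end{abstract}
\maketitle

\section{Introduction}

Event-triggered communication is used in networked systems in order to save messages. The usual analysis proves that the agents converge and that they do not broadcast infinitely often in finite time (Zeno behavior). Neither statement bounds the number of messages, and the saving itself is usually supported by simulation.

Sarafraz and Tavazoei \cite{ST} consider uncertain agents that must minimize a sum of private costs under linear equality constraints. Their agents track a primal-dual system, in which a state is broadcast when its error reaches a fixed multiple of its velocity. They choose this \emph{relative} rule on the ground that it needs less communication than periodic sampling. The present paper asks how much communication the rule can need, and whether this amount can be predicted from the data.

\subsection{Literature Review}
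Relative triggering was analyzed for a single loop in \cite{Tab} and for consensus in \cite{DFJ}. The version that uses only broadcast values is due to Garcia et al.\ \cite{Gar}. Nowzari and Cort\'es \cite{NC} exclude Zeno behavior by adding a resynchronization rule, and this device is also used for optimization in \cite{RC,ST}. The survey \cite{NGC} describes these and other designs.

Some limitations are known. Decentralized relative rules can have arbitrarily short inter-event times \cite{BH}. In a stochastic consensus model, a level-triggering rule performs worse than periodic sampling for large networks \cite{Mei}. For centralized rules, the inter-event times of planar systems are explained in \cite{PSH}. Gleizer and Mazo exhibit chaotic traffic \cite{GM1}, and use finite abstractions to bound, and in many cases compute, average inter-sample times \cite{GM2}.

Undecidability is classical for piecewise-affine maps \cite{KCG} and hybrid automata \cite{HKPV}; see \cite{BT}. In those reductions the guards and the dynamics of each mode can be designed. Here all agents use one prescribed guard, and the vector field is the primal-dual field of a separable quadratic problem. To our knowledge, neither a sustained rate exponential in the number of agents nor undecidability has been shown for this rule.

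\subsection{Statement of Contributions}
There are two main contributions. Both concern the relative rule without a timer or a dead zone, and both allow nonzero initial errors.
\begin{itemize}
\item {\bf The worst-case broadcast rate is exponential in the number of agents:} For a Lipschitz field and small thresholds of size $\gamma$, the rate is $O(\sqrt N\,2^N/\gamma)$ (Theorem~\ref{thm.upper}). It is at least $2^{N/4}/\gamma$ on an open set of well-conditioned quadratic problems, thresholds and initial states (Theorem~\ref{thm.exp}).
\item {\bf Whether the rule saves communication is undecidable:} The pattern of broadcasts can carry out an arbitrary computation while the states converge exponentially. Hence no algorithm can distinguish, from an exact rational initial state, a large saving from a large loss (Theorem~\ref{thm.und}). If large thresholds are allowed, convergence from a given state is also undecidable (Corollary~\ref{cor.conv}).
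\end{itemize}

\subsection{Notations and Definitions}
The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. Step functions are right-continuous.

\begin{Def}[Broadcast rate]
Let $\mathcal B(T)$ be the number of broadcasts made by all agents in $[0,T]$. The upper and lower rates are $\overline R=\limsup_{T\to\infty}\mathcal B(T)/T$ and $\underline R=\liminf_{T\to\infty}\mathcal B(T)/T$.
\end{Def}

\subsection{Organization}
Section~\ref{sec.prob} states the model, and Section~\ref{sec.main} contains the main results. Section~\ref{sec.app} treats the resynchronization rule and average consensus. Section~\ref{sec.con} lists open questions. The construction behind the undecidability results is given in the Appendix.

\section{Problem Statement}\label{sec.prob}

Consider the problem
\begin{equation}\label{opt}
\min_{y\in\R^n}\ f(y)=\sum_{i=1}^n f_i(y_i)\qquad\text{s.t.}\quad Cy=d,
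\end{equation}
where $C\in\R^{m\times n}$ has full row rank. As in \cite{ST}, there are $n$ real agents holding the variables $y_i$ and $m$ virtual agents holding the multipliers $\mu_j$. Agents that share a constraint are neighbors. Put $N=n+m$ and $z=(y,\mu)$. Let $\tilde z$ be the vector of last broadcast values and let $e=z-\tilde z$. The dynamics is
\begin{equation}\label{dyn}
\dot z=g(\tilde z),\qquad
g(y,\mu)=\begin{bmatrix}-\nabla f(y)-C^\top(Cy-d)-C^\top\mu\\ Cy-d\end{bmatrix}.
\end{equation}
The uncertain plants of \cite{ST} track $y$ and do not act on \eqref{dyn}, so they have no effect on the traffic.

Agent $i$ has a threshold $\gamma_i>0$ and is called \emph{ready} when\footnote{This is condition (ii) of the decentralized rule of \cite{ST}, with $\gamma_i$ scaled as in the proof given there.}
\begin{equation}\label{rule}
e_i\ne0\quad\text{and}\quad |e_i|\ge\gamma_i\,|g_i(\tilde z)| .
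\end{equation}
A time at which some agent is ready is an \emph{instant}. At an instant, all ready agents broadcast, that is, set $\tilde z_i=z_i$. Then $g(\tilde z)$ is recomputed, and this is repeated until no agent is ready. An agent broadcasts at most once per instant, and the next instant is strictly later. Thus each initial state $(z,\tilde z)$ determines a unique execution, up to a possible accumulation of instants. Between instants,
\begin{equation}\label{inv}
|e_i|\le\gamma_i|g_i(\tilde z)|\qquad\text{for all } i.
\end{equation}

The same terms are used for other vector fields $g$. Two facts are used repeatedly. Rescaling the variable of an agent does not change \eqref{rule}. An agent with zero error and constant nonzero velocity becomes ready after exactly $\gamma_i$ time units.

The natural benchmark for thresholds of size $\gamma$ is therefore periodic broadcasting with period $\gamma$. It has rate $N/\gamma$ and satisfies \eqref{inv} with $\gamma_i=\gamma$. The two main constructions use only the following very benign problems.

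\begin{As}[Well-conditioned problem]\label{as}
The costs are $f_i(y_i)=\frac12H_iy_i^2+b_iy_i$. All $H_i$ and all singular values of $C$ lie in $[49/50,\,51/50]$.
\end{As}

Write $H=\operatorname{diag}(H_i)$. For such problems $g$ has a unique zero $z^\star$.

\begin{Prob}
Determine how large the broadcast rate of \eqref{dyn}--\eqref{rule} can be, and whether an algorithm can tell when it is below the periodic rate.
\end{Prob}

\begin{Rem}[Initial errors]
The algorithm of \cite{ST} starts with $e=0$, and is tested there under step changes of the loads and costs. One such change produces any prescribed error $e$. Indeed, take $t_0<\min_i\gamma_i$, run for time $t_0$ with values of $b$ and $d$ for which $g(\tilde z)=e/t_0$, and then switch to the intended data.
\end{Rem}

\section{Main Results}\label{sec.main}

We first bound the traffic from above and check convergence. We then construct executions with exponential traffic, and finally executions that compute.

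\subsection{An upper bound on the broadcast rate}

\begin{Thm}[Upper bound]\label{thm.upper}
Let $g:\R^N\to\R^N$ be $L$-Lipschitz, and suppose that $L\max_i\gamma_i\le1/2$. Put $\underline\gamma=\min_i\gamma_i$ and $\tau=\underline\gamma/(4\sqrt N)$. Then every open interval of length $\tau$ contains fewer than $2^{N+1}$ broadcasts. In particular, there is no Zeno behavior and $\overline R\le\sqrt N\,2^{N+3}/\underline\gamma$.
\end{Thm}

\begin{proof}
Let $I$ be an open interval of length at most $\tau$ that ends before any accumulation of instants. Let $S$ be the set of agents that broadcast in $I$, and let $s=|S|$. We show by induction that $I$ contains at most $\Phi(s)=2^{s+1}-s-2$ broadcasts. Note that $\Phi(0)=0$ and $\Phi(s)=2\Phi(s-1)+s$.

Let $t_1$ be the first instant by which every agent of $S$ has broadcast in $I$. At most $\Phi(s-1)$ broadcasts occur in $I$ before $t_1$, and at most $s$ occur at $t_1$. It suffices to find an agent of $S$ that is silent in $I$ after $t_1$.

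Let $M=\max_I\|g_S(\tilde z(t))\|$, attained at $t_0$. The vector $\tilde z_{S^c}$ is constant on $I$. By \eqref{inv}, the vector $G=g_S(z_S(t_0),\tilde z_{S^c})$ satisfies $\|G\|\ge M-L\|e_S(t_0)\|\ge M/2$. Choose $i\in S$ with $|G_i|\ge M/(2\sqrt N)$.

After $t_1$, and also in the middle of later instants, each $\tilde z_j$ with $j\in S$ is a value taken by $z_j$ in $I$. Minkowski's inequality gives $\|\tilde z_S-z_S(t_0)\|\le\tau M$, and also $|e_i|\le\tau M$. Therefore
\[
\gamma_i|g_i(\tilde z)|\ge\frac{\gamma_iM}{2\sqrt N}-\gamma_iL\tau M\ge\tfrac32\tau M .
\]
So agent $i$ is not ready; if $M=0$, this holds because $e_i=0$. The bound does not depend on $I$, so instants cannot accumulate.
\end{proof}

The next lemma is a standard Lyapunov estimate. It shows that, under Assumption~\ref{as}, additional broadcasts improve the convergence exponent by at most a constant factor.

\begin{Lem}[Convergence]\label{lem.conv}
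Under Assumption~\ref{as}, $g$ is $2.6$-Lipschitz. If all $\gamma_i\le1/200$, every solution of \eqref{dyn} that satisfies \eqref{inv} obeys
\[
e^{-3t}\|z(0)-z^\star\|\le\|z(t)-z^\star\|\le3e^{-t/8}\|z(0)-z^\star\| .
\]
\end{Lem}

\begin{proof}
Translate $z^\star$ to $0$, so that $g(z)=Az$. Orthogonal changes of $y$ and $\mu$ bring $C$ within $1/50$ of $[-I\ \ 0]$. They preserve the inequality $\|e\|\le\|A\tilde z\|/200$. Then $\|A-A_0\|<0.1$, where $A_0$ is a direct sum of blocks $\left[\begin{smallmatrix}-2&1\\-1&0\end{smallmatrix}\right]$ and $[-1]$. Hence $\|A\|<2.6$.

Let $\Pi$ have the corresponding blocks $\left[\begin{smallmatrix}1&-1\\-1&3\end{smallmatrix}\right]$ and $[1]$. Its eigenvalues lie in $[2-\sqrt2,2+\sqrt2]$, and $\Pi A_0+A_0^\top\Pi=-2I$. For $V=\frac12z^\top\Pi z$,
\[
\dot V=(\tilde z+e)^\top\Pi A\tilde z\le-\bigl(1-0.35-3.5\cdot2.6^2/200\bigr)\|\tilde z\|^2\le-\tfrac12\|\tilde z\|^2 .
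\]
Since $\|e\|\le0.013\|\tilde z\|$, we get $\dot V\le-V/4$ and $\|\dot z\|\le3\|z\|$. These give the two bounds.
\end{proof}

\subsection{Exponential broadcast rates}

A short interval of high velocity lets an agent accumulate an error that is almost at its threshold once the velocity drops. The agent then broadcasts at a new time, strictly between the broadcasts that it hears. Two such agents double the number of instants, and the doubling can be repeated.

\begin{Thm}[Robust exponential traffic]\label{thm.exp}
Let $0<\gamma\le10^{-3}$, and let $N$ be a positive multiple of $4$. There are a problem satisfying Assumption~\ref{as} with $m=n=N/2$ and $\|C\|=1$, thresholds with $|\gamma_i-\gamma|<\gamma^2$, and an initial state such that
\[
\underline R\ge 2^{N/4}/\gamma .
\]
The inequality persists under all sufficiently small changes of $H$, $b$, $C$, $d$, the thresholds and the initial state.
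\end{Thm}

\begin{proof}
Put $a=1-\gamma$ and $\rho=1-a\gamma=e^{-\alpha\gamma}$. Since $1-\gamma+\gamma^2>e^{-\gamma}$, we have $0<\alpha<1$. Let $H_1=a+1/a-1$ and $H_i=1$ for $i\ge2$. We first study the system
\begin{equation}\label{lim}
\dot y=-(H+I)\tilde y+\tilde\mu+B\tilde y,\qquad \dot\mu=-\tilde y+B\tilde y,
\end{equation}
where $B$ is strictly lower triangular. Call $(y_i,\mu_i)$ pair $i$, and call $u_i=(B\tilde y)_i$ its input. If $y_i$ has threshold $\gamma_i$, give $\mu_i$ the threshold $\gamma_i'=\gamma_i(1+\gamma_i/2)$.

\smallskip\emph{Step 1: staircases.}
Let $S_{P,\phi}(t)=e^{-\alpha s}$, where $s$ is the last point of $\phi+P\Z$ not exceeding $t$. Then
\begin{equation}\label{half}
S_{P,\phi}+S_{P,\phi+P/2}=(1+e^{\alpha P/2})\,S_{P/2,\phi}.
\end{equation}
A step function with $u(t+P)=e^{-\alpha P}u(t)$ is a linear combination of the $S_{P,\phi}$, where $\phi$ ranges over its jump points modulo $P$. Indeed, after the jumps are matched, the difference is a constant with the same scaling property, hence zero.

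\smallskip\emph{Step 2: an orbit.}
Let $\gamma_1=\gamma$, $\tilde y_1=S_{\gamma,0}$ and $\tilde\mu_1=\tilde y_1/a$. The two velocities are $-a\tilde y_1$ and $-a\tilde\mu_1$. So $y_1$ reaches its threshold exactly on $\gamma\Z$, and both values are multiplied by $\rho$ in each period.

Every other pair will satisfy $y_i=\mu_i$ and $\tilde y_i=\tilde\mu_i=S_{P,\phi}$ for some $P\le\gamma$ and $\phi$. Both of its velocities then equal $v=u_i-\tilde y_i$. Translate $\phi$ to $0$, and put $\lambda=e^{-\alpha P}$ and $G=(1-1/\lambda)/\gamma_i$. We prescribe a step function $v$ with $v(t+P)=\lambda v(t)$ and
\begin{equation}\label{spec}
v(0^+)=(1-\gamma_i)G,\qquad v(P^-)=\lambda G,\qquad \int_0^Pv=\gamma_i\lambda G=\lambda-1 .
\end{equation}
Then $y_i$ moves from $1$ to $\lambda$ and is at its threshold at time $P$. Moreover, $u_i=v+\tilde y_i$ has no jump at $0$. By Step~1, this input is obtained from a row of $B$ whenever the staircases at the other jump points of $v$ lie in the span of $\tilde y_1,\dots,\tilde y_{i-1}$.

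For pair $2$ take $P=\gamma$ and $\phi=\gamma/3$. In translated time, let $v=(1-\gamma_2)G$ on $[0,2\gamma/3)$ and $v=\rho G$ on $[2\gamma/3,\gamma)$. The input is then a multiple of $\tilde y_1$. The integral condition reads
\[
\tfrac23\gamma(1-\gamma_2)+\tfrac13\gamma\rho-\gamma_2\rho=0 .
\]
The left side is positive at $\gamma_2=a\gamma$ and negative at $\gamma_2=\gamma$, which fixes $\gamma_2\in(a\gamma,\gamma)$. The threshold is not reached before $P$: the first interval is shorter than $\gamma_2$, and on the second $|e|$ increases to $\gamma_2|v|$.

All remaining real agents have threshold $\gamma$. Write $n=2K+2$. For $k=0,\dots,K-1$ put $P=2^{-k}\gamma$, and suppose that $S_{P,0}$ and $S_{P,\gamma/3}$ lie in the span of the signals built so far. Add two pairs, with $\phi=P/2$ and $\phi=\gamma/3+P/2$. Since $1/3$ is not dyadic, neither phase lies in $P\Z\cup(\gamma/3+P\Z)$. In translated time, this set meets $(0,P)$ in two points $s_1<s_2$. Set
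\[
v=(1-\gamma)G\ \text{ on }[0,s_1),\qquad v=xG\ \text{ on }[s_1,s_2),\qquad v=\lambda G\ \text{ on }[s_2,P),
\]
where \eqref{spec} determines $x$. Since $1-\gamma<\rho\le\lambda$ and $P\le\gamma$,
\[
x=\frac{\gamma\lambda-(1-\gamma)s_1-\lambda(P-s_2)}{s_2-s_1}>\lambda .
\]
Thus $|e|$ increases on $[0,P]$ to $\gamma\lambda|G|$. It is strictly below $\gamma|v|$ on the first interval because $s_1<\gamma$, and on the other two because $|v|\ge\lambda|G|$. By \eqref{half}, the induction continues with $P/2$.

Each $\mu_i$ stays strictly below its threshold until $y_i$ broadcasts, because $\gamma_i'>\gamma_i$. That broadcast multiplies the velocity of $\mu_i$ by $1-\gamma_i$, or by $\rho$ if $i=1$. Since $\gamma_i'(1-\gamma_i)<\gamma_i$ and $\gamma_1'\rho<\gamma_1$, agent $\mu_i$ is then strictly above its threshold and broadcasts at the same instant.

We have obtained an execution of \eqref{lim}. Different pairs broadcast at different instants. Each period $\gamma$ contains $2^{K+1}=2^{N/4}$ instants, with two broadcasts at each.

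\smallskip\emph{Step 3: the orbit is attracting.}
Record $(z,\tilde z)$ just after each instant of pair $1$, and divide it by $\tilde y_1$. By homogeneity this defines a return map, and the orbit is a fixed point. At each instant of the orbit exactly one real agent reaches its threshold, with nonzero velocity. All other comparisons in \eqref{rule} are strict or concern an agent that has just broadcast. Hence, near the orbit, the order of the broadcasts in one return is fixed. The return map and the return time are smooth functions of the state, the thresholds and the system matrix, also when the matrix is not triangular.

For \eqref{lim}, the derivative of the return map is block triangular, with one block per pair. The matrix of pair $1$ has eigenvalues $-a$ and $-1/a$, so its block is the number $(1-\gamma/a)/\rho\in(0,1)$.

For $i\ge2$, keep $u_i$ fixed. Let $Y=y_i$ and $W=\mu_i-y_i$ be the values at an instant $t$ of the pair. The values at its next instant satisfy
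\[
W^+=\bigl(1-(t^+-t)\bigr)W,\qquad
Y^+-Y=\gamma_i\bigl(u_i(t^+)-Y+W\bigr)=\int_t^{t^+}(u_i-Y+W).
\]
On the orbit $W=0$, and $u_i$ is constant near $t$ and near $t^+$. The linearization is therefore triangular in the order $(W,Y,t)$. After the amplitudes are divided by $\lambda$, its diagonal entries are
\[
\frac{1-P}{\lambda},\qquad\frac{1-\gamma_i}{\lambda},\qquad\frac{v(0^+)}{v(P^-)}=\frac{1-\gamma_i}{\lambda}.
\]
They lie in $(0,1)$, because $1-P<e^{-\alpha P}$ and $1-\gamma_i<\rho\le\lambda$. The block of pair $i$ factors through these three variables, so its nonzero eigenvalues are the $(\gamma/P)$-th powers of these numbers.

The derivative thus has spectral radius less than one. In a suitable norm, the return map sends a small closed ball around the fixed point into its interior. This remains true for all nearby matrices and thresholds, with return times below $2\gamma$. Every execution entering the ball has $\underline R\ge2^{N/4}/\gamma$. This includes all executions that start near a point of the orbit between two instants.

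\smallskip\emph{Step 4: the optimization problem.}
Let $D=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ and $C_\varepsilon=-I+DBD^{-1}$. Take $C=C_\varepsilon/\|C_\varepsilon\|$ and $b=d=0$. As $\varepsilon\to0$,
\[
C\to-I,\qquad D^{-1}CD\to-I+B,\qquad D^{-1}C^\top D\to-I .
\]
In the variables $D^{-1}y$ and $D^{-1}\mu$, rule \eqref{rule} is unchanged and the matrix of \eqref{dyn} tends to that of \eqref{lim}. Fix $\varepsilon$ so small that Assumption~\ref{as} holds and Step~3 applies. Step~3 also covers small changes of $H$, $C$ and the thresholds. Small changes of $b$ and $d$ only move $z^\star$ slightly.
\end{proof}

The neighborhood in Theorem~\ref{thm.exp} depends on $N$ and $\gamma$. No claim is made about typical data.

\subsection{Undecidability of the savings}

A two-counter machine has finitely many control states and two nonnegative integer counters. In each step it tests the counters for zero, changes its state, and changes each counter by at most one. We use the following classical fact.

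\begin{Lem}[Minsky \cite{Min}]\label{lem.min}
There is a two-counter machine $\mathcal M$ for which it is undecidable, given an integer $j\ge0$, whether $\mathcal M$ halts when started with counters $(j,0)$.
\end{Lem}

The couplings in \eqref{dyn} act in both directions, whereas a computation needs one-way connections. The next lemma removes this obstacle exactly.

\begin{Lem}[Embedding of directed networks]\label{lem.emb}
Let $B$ be a rational square matrix, and let $s$ be rational with $\|B\|<s<1$. There is a quadratic problem \eqref{opt} with rational data, with $H_i\in[1-s^2,1]$ and the singular values of $C$ in $[1-s,1+s]$, with the following property. For any thresholds, \eqref{dyn}--\eqref{rule} contains two identical copies of each execution of
\begin{equation}\label{aux}
\dot w=(-I+B)\tilde w,\qquad \dot w'=-\tilde w'+B'\tilde w .
\end{equation}
Here $B'$ is a rational matrix, and each copy of an agent has the threshold of that agent.
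\end{Lem}

\begin{proof}
The matrix $s^2I-B^\top B$ is rational and positive definite. By the $LDL^\top$ factorization and Lagrange's four-square theorem, it equals $B'^\top B'$ for a rational rectangular $B'$. Put
\[
Q=\begin{bmatrix}B&0\\B'&0\end{bmatrix},\qquad C=Q-I,\qquad H=I-Q^\top Q=\begin{bmatrix}(1-s^2)I&0\\0&I\end{bmatrix},\qquad b=d=0,
\]
with $Q$ square. Then $\|Q\|=s$ and $H+C^\top C+C^\top=-C$. Hence $\tilde y=\tilde\mu$ implies $\dot y=\dot\mu=C\tilde y$. Start with $y=\mu$ and $\tilde y=\tilde\mu$. Agents $y_i$ and $\mu_i$ are then always ready together, so both equalities persist. With $y=(w,w')$, the equation $\dot y=C\tilde y$ is \eqref{aux}.
\end{proof}

The auxiliary agents $w'$ do not act on $w$. It remains to make $w$ compute, although the couplings and the thresholds are small.

\begin{Prop}[A network that computes]\label{prop}
Let $\gamma\in(0,10^{-3}]$ be rational, and let $\kappa$ be a positive multiple of $8$. There are a network $\dot z=(-I+B)\tilde z$ with common threshold $\gamma$, and a computable sequence of rational initial states indexed by $j\ge0$, such that:
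\begin{enumerate}
\item $B$ is rational, and its absolute row and column sums are less than $1/50$.
\item From each of these states, all instants lie in one fixed rational grid $\delta_0\Z$.
\item One agent, the \emph{listener}, acts on no other agent. If $\mathcal M$ does not halt on $j$, the listener never broadcasts. Otherwise it eventually broadcasts every $\gamma/\kappa$ time units.
\end{enumerate}
\end{Prop}

The proof is in the Appendix and consists of five claims. Claims 1 and 2 generate decaying periodic inputs that control when an agent may broadcast. Claim 3 writes $\mathcal M$ as a cyclic program with two kinds of instructions. Claim 4 executes these instructions by adding or omitting broadcasts. Claim 5 constructs the listener.

\begin{Thm}[Undecidable savings]\label{thm.und}
Let $\gamma\in(0,10^{-3}]$ be rational, and let $\delta\in(0,1)$. There are a problem with rational data satisfying Assumption~\ref{as}, and a computable sequence of rational initial states, such that with all thresholds equal to $\gamma$ the $j$-th execution of \eqref{dyn}--\eqref{rule} satisfies
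\[
\overline R\le\delta\,\frac N\gamma\quad\text{if $\mathcal M$ does not halt on $j$},\qquad
\underline R\ge\frac1\delta\,\frac N\gamma\quad\text{if $\mathcal M$ halts on $j$}.
\]
No algorithm decides from the initial state which case holds, although every execution converges exponentially.
\end{Thm}

\begin{proof}
Apply Proposition~\ref{prop} with $\kappa\ge2/\delta$. Part (1) gives $\|B\|<1/50$. Apply Lemma~\ref{lem.emb} with $s=1/50$, and start the auxiliary agents at zero. This yields a problem satisfying Assumption~\ref{as}, with $N_0$ agents, say. By Theorem~\ref{thm.upper}, its upper rate is at most $\sqrt{N_0}\,2^{N_0+3}/\gamma$.

Let $y_i$ be the real copy of the listener, and let $c$ be its column in $C$. Replace it by $M^2$ agents, each with cost $f_i$, column $c/M$ and state $y_i/M$. This changes neither $Cy$ nor $CC^\top$. Each new agent has $1/M$ times the error and velocity of the old one, so it broadcasts at the same instants. The other agents are unaffected, and $N=N_0+M^2-1$.

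If $\mathcal M$ does not halt, the new agents are silent, and the above bound still holds. If $\mathcal M$ halts, then $\underline R\ge M^2\kappa/\gamma$. Both inequalities follow for large $M$. Lemmas~\ref{lem.min} and~\ref{lem.conv} give the last sentence.
\end{proof}

\begin{Cor}[Undecidable convergence]\label{cor.conv}
There are a strongly convex quadratic problem \eqref{opt} with rational data, and rational thresholds outside the range of Lemma~\ref{lem.conv}, for which it is undecidable whether the execution from a given rational initial state converges.
\end{Cor}

This corollary is also proved in the Appendix.

\begin{Rem}[Scope]
Unlike Theorem~\ref{thm.exp}, the undecidability results use exact data. In Theorem~\ref{thm.und}, the normalization $\|C\|=1$ of \cite{ST} holds only to within $2\%$.
\end{Rem}

\section{Applications and an Example}\label{sec.app}

\subsection{Case I: the resynchronization rule}
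The full mechanism of \cite{ST} adds a second rule, with a window $0<r<\min_i\gamma_i$. An agent also broadcasts when it hears a neighbor and the time since its own last broadcast lies in $(0,r]$.

For small $r$ this rule does not remove either phenomenon. In Theorem~\ref{thm.exp}, consecutive instants are separated by a fixed positive time, so the rule is never active when $r$ is smaller than that time. In Theorem~\ref{thm.und}, give the auxiliary agents the threshold $\delta_0$. They start with zero error, and their velocities change only on $\delta_0\Z$, so they broadcast only on this grid. The rule is then inactive for $r<\delta_0$, and the proof goes through with the rate bound $N_0/\delta_0$.

For $r$ comparable to the thresholds, the worst-case rate is of order $N^2/r$. The upper bound is essentially the argument of \cite{NC}. In an interval of length $r$, an agent that has already broadcast does so again whenever a neighbor does. Its velocity has therefore been constant since its last broadcast, and it cannot start an instant. So the interval contains at most $N$ instants and $N^2$ broadcasts. The following example attains this order.

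\begin{Ex}
Let $f_i(y_i)=y_i^2/2$, $C=-I$ and $d=0$. Connect the real agents in a path. Give both agents of pair $i$ the threshold $\gamma_i$, where $r<\gamma_1<\dots<\gamma_n<\gamma_1+r$ and $\gamma_n\le1/200$. Start with a common broadcast and $y_i=\mu_i=1$.

At time $\gamma_k$, pair $k$ broadcasts by \eqref{rule}. The second rule then makes pairs $k-1,\dots,1$ broadcast, and no others. At time $\gamma_n$ all agents broadcast, and the pattern repeats. The rate is $n(n+1)/\gamma_n$, which is $(N+2)/4$ times that of periodic broadcasting with period $\gamma_n$. For $n\ge2$, agent $1$ broadcasts twice within time $\gamma_2-\gamma_1<r$. Hence the dwell time $r$ asserted in \cite{ST} does not hold in general.
\end{Ex}

\subsection{Case II: average consensus}
Consider $\dot x_i=\sum_jw_{ij}(\tilde x_j-\tilde x_i)$ with $w_{ij}\ge0$. For this field, \eqref{rule} has the form introduced in \cite{Gar}.

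\begin{Cor}
Let $\gamma\in(0,10^{-3}]$ be rational. For each $N=4k+1\ge5$, there is a strongly connected weight-balanced digraph on $N$ nodes, with thresholds within $\gamma^2$ of $\gamma$, that has an execution with $\underline R\ge2^{N/4}/\gamma$. For each $\delta\in(0,1)$, the undecidable alternative between the two rates in Theorem~\ref{thm.und} also occurs on a fixed digraph of this kind.
\end{Cor}

\begin{proof}
We use the usual double cover of a signed graph. Consider $\dot z=(-I+B)\tilde z$, where the absolute row and column sums of $B$ are below $1$. Create nodes $i^\pm$ with states $\pm z_i$, and a hub with state $0$. Node $i^\pm$ hears $j^\pm$ if $B_{ij}>0$, and $j^\mp$ if $B_{ij}<0$, with weight $|B_{ij}|$. It hears the hub with weight $1-\sum_j|B_{ij}|$, and the hub hears it with weight $1-\sum_j|B_{ji}|$.

This digraph is strongly connected and balanced; self-loops have no effect. The two signs broadcast together and cancel at the hub. So the hub stays at zero, and the nodes reproduce $\pm z$.

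For the first claim, use the signals $y_i$ from Step~2 of Theorem~\ref{thm.exp}, with $n=2k$. They form an execution of $\dot y_1=-a\tilde y_1$, $\dot y_i=-\tilde y_i+u_i$, and rescaling by $D$ makes the couplings small. For the second claim, use Proposition~\ref{prop} with $\kappa\ge2/\delta$ and $M$ copies of the listener, each scaled by $1/M$, where $M$ is large.
\end{proof}

\section{Conclusion}\label{sec.con}

For the decentralized relative rule, exponential convergence and the absence of Zeno behavior do not imply a saving in communication. On well-conditioned quadratic problems, the traffic can be exponential in the number of agents. Its comparison with periodic sampling from a given exact state is undecidable.

Some questions remain open. The base of the worst-case exponential lies between $2^{1/4}$ and $2$. The results here also do not settle whether convergence from \emph{all} initial states is decidable, or how large the rate is for random data.

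\appendix
\section{Proof of Proposition~\ref{prop} and Corollary~\ref{cor.conv}}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put
\[
h=\gamma/4,\qquad \rho=(1-h)^2(1-2h),\qquad q=\frac{(1-h)^2}{1-2h}\in(1,2),\qquad \beta=1-\rho .
\]
Then $|\beta/\gamma-1|\le\gamma$. \emph{Period $k$} is the interval $[k\gamma,(k+1)\gamma)$. All constants below are chosen rational and independent of the input of $\mathcal M$.

\medskip\noindent\emph{Claim 1 (bridges). Suppose that, on an interval of length $l<\gamma$, the velocity of an agent is $w+u$. Suppose also that $w$ and the initial error have given bounds. Then a step function $u$ with any prescribed integral can be chosen, depending only on that integral and the bounds, so that the agent is not ready while $u$ is applied.}

Take $u=Y$ on the first half and $u=c-Y$ on the second half, where $c$ fixes the integral. Then $|e|\le Yl/2+O(1)$, while the speed is at least $Y-O(1)$. A large $Y$ proves the claim. We call this input a \emph{bridge}.

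\medskip
For a positive integer $p$, a \emph{$p$-pattern} is a step function with rational jump points and values such that $u(t+p\gamma)=\rho^pu(t)$.

\medskip\noindent\emph{Claim 2 (patterns). Any finite set of $p$-patterns can be obtained as rational linear combinations of the broadcast values of a finite network. This network has rational data, threshold $\gamma$ and diagonal entries $-\beta/\gamma$, and is acyclic apart from the diagonal. Within an instant, all the patterns switch together, in a single step.}

An isolated agent $\dot z=-(\beta/\gamma)\tilde z$ broadcasts with period $\gamma$, and its value is multiplied by $\rho$ each time. Its initial error sets its phase to any rational number. Take one such \emph{clock} for each jump point modulo $\gamma$. Matching jumps, as in Step~1 of Theorem~\ref{thm.exp}, proves the claim for $p=1$.

For $p\ge2$ we construct a \emph{divider} $\dot z=-(\beta/\gamma)\tilde z+u$, where $u$ is a $1$-pattern. Start it with $z=\tilde z=1$ at time $0$. On $[0,\epsilon)$ let $\gamma u=\rho^{-p}(1-\rho^p+\beta)$. On $[\epsilon,\gamma)$ use a bridge such that
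\[
\int_0^\gamma u=\beta\Bigl(\frac{\beta p}{1-\rho^p}-1\Bigr).
\]
If there has been no broadcast, the error and the velocity at time $k\gamma$, $0\le k\le p$, are given by
\[
e_k=-(1-\rho^k)+\beta\Bigl[p\,\frac{1-\rho^k}{1-\rho^p}-k\Bigr],\qquad
\gamma g_k=\rho^{k-p}(1-\rho^p+\beta)-\beta .
\]
By concavity the square bracket lies in $[0,p-k]$. For $k<p$ we have $\gamma g_k>\rho^{k-p}(1-\rho^p)$, and so
\[
-e_k\le1-\rho^p<\gamma g_k,\qquad e_k\le\beta(p-k)\le\rho^{k-p}-1<\gamma g_k .
\]
For small $\epsilon$ and a large bridge, there is thus no broadcast before $p\gamma$. At $p\gamma$ we have $-e_p=\gamma g_p=1-\rho^p$. The divider broadcasts the value $\rho^p$, and the motion repeats at this scale.

Take one time-shifted divider for each jump point modulo $p\gamma$, and match jumps again. At most one divider broadcasts at any instant, which proves the last sentence of the claim.

\medskip
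Next consider \emph{cells} with real values $D_i$. Each cell has a fixed linear form $\ell_i(D)$. There are two kinds of instructions:
\[
\mathsf T(i,\tau,c):\ \text{ if }\ell_i(D)>\tau\text{, then }D_i\leftarrow qD_i+c;\qquad\qquad
\mathsf U(i):\ D_i\leftarrow D_i/q .
\]

\noindent\emph{Claim 3 (program). A finite list of instructions, repeated cyclically, simulates $\mathcal M$. For every input, $|D_i|\le2$ throughout, and all tests satisfy $|\ell_i(D)-\tau|\ge\theta$ for a fixed $\theta>0$. One cell, the flag, starts at $0$. It is changed only if $\mathcal M$ halts, and then only once, by an instruction $\mathsf T$ with $c=1$.}

A cell with value in $\{0,1\}$ can be assigned the truth value of $\psi(D)>\tau$, where $\psi$ is a linear form in the other cells. Take $\ell_i=\psi+\Lambda D_i$, where $\Lambda>0$ and $|\psi|\le\Lambda/4$. Then $\mathsf T(i,\Lambda/2,-q)$ resets the cell to $0$, and $\mathsf T(i,\tau,1)$ sets it. This provides copying and all Boolean gates.

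As in \cite{HKPV}, counters are stored geometrically: the value $k$ is stored as $q^{-k}$. The zero test is the gate $D_i>(1+1/q)/2$. A Boolean circuit computes the next control state, and an increment bit and a decrement bit for each counter.

For a counter cell, let $\ell_i$ be the decrement bit minus the increment bit. The instructions $\mathsf T(i,-\frac12,0)$, $\mathsf T(i,\frac12,0)$ and $\mathsf U(i)$ together multiply $D_i$ by $q^{\ell_i}$, as required. The next state is then copied to the state cells.

Make the halting state absorbing. For the flag, let $\ell_i$ be the halting bit minus $D_i$, and end the list with $\mathsf T(i,\frac12,1)$. Every test above has a fixed positive margin, and all values lie in $[0,q]$.

\medskip\noindent\emph{Claim 4 (cells). The program is executed by a network $\dot z=F\tilde z+u$ with two agents per cell. Here $u$ is a vector of patterns, and $F$ can be taken arbitrarily close to $-I$.}

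\emph{The matrix.} For a vector $x$ indexed by the agents $i^\pm$, write $x_{i^\pm}=\nu_i+K\ell_i(D)\pm D_i$, where $K(1-h)^2\theta>4$. This defines coordinates $(\nu,D)$. Let $F$ act as $-I$ on $D$ and as $-(1+\eta)I$ on $\nu$. Then $F\to-I$ as $\eta\to0$. Fix $\eta\in(0,1)$ so that the absolute row and column sums of $F+I$ are at most $1/100$.

\emph{The schedule.} At each grid point $k\gamma+sh$, $s=0,1,2,3$, each agent will be \emph{forced} (it broadcasts), \emph{held} (it does not), or \emph{tested}.
\begin{itemize}
\item In an idle period, all agents are forced at $s=0,1,2$ and held at $s=3$.
\item In a period for $\mathsf U(i)$, the agents $i^\pm$ are instead held at $s=1$.
\item In a period for $\mathsf T(i,\tau,c)$, the agents $i^\pm$ are instead tested at $s=3$.
\end{itemize}
Each instruction is followed by a fixed number of idle periods.

Let $\pi$ be a continuous piecewise-linear vector function, to be chosen. Let $\tilde\pi_a$ be the value of $\pi_a$ at the last forced point of agent $a$. Set
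\[
u=\dot\pi-F\tilde\pi,\qquad x=z-\pi,\qquad \tilde x=\tilde z-\tilde\pi .
\]
Then
\begin{equation}\label{xeq}
\dot x=F\tilde x,\qquad e=x-\tilde x+\pi-\tilde\pi,\qquad \dot z=F\tilde x+\dot\pi .
\end{equation}
A forced broadcast sets $\tilde x_a=x_a$. A broadcast at a test sets $\tilde x_a=x_a+J_a$, where $J_a$ is the value of $\pi_a-\tilde\pi_a$ there. For the rest of this claim, all amplitudes in period $k$ are measured in units of $\rho^k$.

\emph{The intended motion.} Assume for now that the schedule is followed. Start just after the forced point $0$, with $\nu=0$ and with $D$ encoding the input. We have $\dot D_i=-\tilde D_i$. An idle period consists of steps of lengths $h,h,2h$. It therefore leaves $D$ unchanged and multiplies $\nu$ by a fixed number in $(0,1)$. A period for $\mathsf U(i)$ multiplies $D_i$ by $(1-2h)^2/\rho=1/q$.

Consider a period for $\mathsf T(i,\tau,c)$ that begins with all $|\nu_j|\le1$. Between the points $s=2$ and $s=3$, the numbers $w_\pm=(F\tilde x)_{i^\pm}$ satisfy
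\[
\bigl|w_\pm+(1-h)^2K\ell_i(D)\bigr|\le4,
\]
where $D$ is the value at the start of the period. Put $w_0=-(1-h)^2K\tau$. By the choice of $K$, both $w_\pm$ are below $w_0$ if $\ell_i(D)>\tau$, and both are above $w_0$ otherwise.

At the test, prescribe offsets $J_\pm$ and right derivatives $\sigma_\pm$ of $\pi_{i^\pm}$ with
\[
J_+-J_-=-2\rho c/h,\qquad \gamma\sigma_\pm=-J_\pm-(\gamma+h)w_0 .
\]
Take $J_\pm$ so negative that the errors $hw_\pm+J_\pm$ are negative and the velocities $w_\pm+\sigma_\pm$ are positive, for all possible $w_\pm$. Then \eqref{rule} reads $w_\pm\le w_0$. So both agents broadcast if $\ell_i(D)>\tau$, and neither does otherwise. In the first case the next period begins with
\[
\frac{(1-h)^4D_i-h(J_+-J_-)/2}{\rho}=qD_i+c .
\]
In the second case $D_i$ is unchanged. The values of the other cells are not affected.

An instruction leaves $\nu$ bounded by a fixed constant. A fixed number of idle periods therefore restores $|\nu_j|\le1$. Thus the intended motion executes the program. Along it, all entries of $x$ and $\tilde x$, including their left limits, are bounded by a constant $X$. This constant does not depend on the remaining choices for $\pi$.

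\emph{Enforcing the schedule.} At the successive forced points of agent $a$, let $\pi_a$ alternate between $E$ and $-E$, where $E=2X$, with right derivative $0$. Use the same signs for $i^+$ and $i^-$. The jump of $\tilde\pi_a$ at such a point has size between $2E$ and $3E$. Once $u$ has switched, \eqref{xeq} gives
\[
|e_a|\ge2E-2X=E,\qquad \gamma|\dot z_a|\le2\gamma(X+3E)<E .
\]
So all forced agents broadcast, simultaneously.

At a held point let $\pi_a=\tilde\pi_a$, and give $\pi_a$ a very large right derivative. The error and the rest of the velocity are bounded in terms of $X$, also in the middle of the instant. So the agent does not broadcast.

Keep the prescribed derivative for time $h/2$ after each grid point. No agent becomes ready during this time. An agent that has just broadcast has zero error and constant velocity. A held agent has $|e_a|\le O(1)+h|\dot z_a|/2<\gamma|\dot z_a|$. A tested agent that stayed silent starts with $e_a/\dot z_a\in(-\gamma,0)$, and this ratio grows at unit speed. In the remaining time $h/2$, use a bridge to bring $\pi_a$ to its next prescribed value.

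By induction over the grid points, the execution follows the schedule. Let $p$ be the number of periods in two passes through the program, so that the alternating signs repeat. Then $\pi(t+p\gamma)=\rho^p\pi(t)$, and the entries of $u$ are $p$-patterns. This proves Claim~4.

\medskip
Let $\omega$ be half the difference of the broadcast values of the two flag agents. If $\mathcal M$ does not halt, then $\omega\equiv0$. If the flag is set in period $k_0$, then $\omega=0$ until the last quarter of that period, and
\begin{equation}\label{omega}
\omega=-\rho^{k_0+1}/h\ \text{ on that quarter},\qquad
\omega(k\gamma)=\rho^k\ \text{ and }\ 0<\omega\le\rho^k\ \text{ in each period }k>k_0 .
\end{equation}

\noindent\emph{Claim 5 (listener). An agent that hears only $\omega$ and a pattern can have property (3).}

Put $\Delta=\gamma/\kappa$, $t_i=(i+\frac14)\Delta$ and $\xi=h/100$. For $t_i$ in period $k$, prescribe a scalar function $\pi$ by
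\[
\pi(t_i)=(-1)^i\rho^k,\qquad \gamma\dot\pi=-(1+\xi)\,\pi(t_i)\ \text{ on }[t_i,t_i+\Delta/2).
\]
Join these pieces by bridges, so that $\pi(t+\gamma)=\rho\pi(t)$. All jumps of $\omega$ occur inside the bridges. The listener is
\[
\dot v=w+\dot\pi,\qquad w=-1.01\,\tilde v+\xi\omega,\qquad v(0)=\pi(0),\quad\tilde v(0)=0 .
\]
Put $x=v-\pi$, so that $\dot x=w$. The bounds on $x$ and $w$ below do not depend on the bridges, which are chosen large enough for them.

While $\omega=0$, we have $x=w=0$. At each $t_i$ the error is below the threshold and has the sign opposite to the velocity. So the listener is silent.

Suppose that the flag is set. The quarter in \eqref{omega} contains at least two points $t_i$. Until the listener broadcasts in this quarter, we have $-\xi\le x\le0$ and $\gamma w=-4\rho\xi$, in units of $\rho^{k_0}$. For even $i$ it stays silent as before. For odd $i$ we have $|e|\ge1>1+\xi-4\rho\xi=\gamma|\dot v|$, so it broadcasts.

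We show that it then broadcasts at every later $t_i$. Let $\lambda_i=\rho^{t_i/\gamma}$, and note that $\rho^{1/\gamma}\ge e^{-1.001}$. Assume that the listener broadcasts at $t_i$ and that $|x(t_i)|\le125\lambda_i$. It is then silent on $(t_i,t_{i+1})$, and
\[
|x(t_{i+1})|\le(1-1.01\Delta)|x(t_i)|+1.1\Delta\lambda_i\le125\lambda_i(1-1.001\Delta)\le125\lambda_{i+1}.
\]
On this interval $|w|\le130\rho^k$, where $t_{i+1}$ lies in period $k$. The sign of $\pi$ alternates, so at $t_{i+1}$
\[
|e|\ge(2-130\Delta)\rho^k>(1+\xi+130\gamma)\rho^k\ge\gamma|\dot v| .
\]
The listener broadcasts again, which proves Claim~5.

\medskip
Finally, generate all the patterns by Claim~2. The network has four groups: clocks, dividers, cell agents and the listener. Each group acts only on itself and on later groups. Multiply their variables by $1,\varepsilon,\varepsilon^2,\varepsilon^3$, respectively. The couplings between groups become $O(\varepsilon)$, while the diagonal blocks of $B$ have absolute row and column sums at most $1/100$. This gives (1) for small rational $\varepsilon$.

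All instants lie in finitely many rational classes modulo $p\gamma$, which gives (2). The input $j$ enters only through the initial value $q^{-j}$ of one counter cell, so the initial states are rational and computable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.conv}]
In the network above, replace the listener by $\dot v=-100\tilde v+\omega$, with threshold $1/2$ and $v(0)=\tilde v(0)=0$. If $\mathcal M$ does not halt, then $v\equiv0$ and all states tend to zero.

Suppose that $\mathcal M$ halts, and use the unit $\rho^{k_0+1}$. By \eqref{omega}, at time $(k_0+1)\gamma$ the new agent has error $-1$ and velocity $1$, so it broadcasts $-1$. From then on $|\omega|\le1$. Whenever $|\tilde v|\ge1$, the velocity has the sign opposite to $\tilde v$ and size at least $99|\tilde v|$. A further broadcast therefore occurs, with $|e|\ge49|\tilde v|$, and it multiplies $|\tilde v|$ by at least $48$. So the execution diverges.

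Let $A$ be the matrix of this network. Slow time down by the factor $100$, which replaces $A$ by $A/100$ and multiplies the thresholds by $100$. After $v$ is rescaled by a small factor, $\|I+A/100\|<1$. Apply Lemma~\ref{lem.emb}, and give the auxiliary agents the threshold $1/10$.

Each auxiliary agent has an input $u$ with finitely many jumps in bounded time, so it has no Zeno behavior. By \eqref{inv} it satisfies $\dot w'=-w'+u+e$ with $|e|\le|u-w'|/9$. Hence it tends to zero when $u$ does. The execution of \eqref{dyn}--\eqref{rule} therefore converges if and only if $\mathcal M$ does not halt.
\end{proof}

\end{document}
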